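\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\begin{document}
\title{Who Extracts the MEV? Limit Payoffs of the Discrete Popsicle Game for Every Order of Absolute Commitments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Who Extracts the MEV?}
\authorrunning{}
\institute{}
\maketitle

\begin{abstract}
The popsicle game of Landis and Schwartzbach models miners who compete to extract value from a user of a decentralized exchange. Those authors exhibit, for an impatient user and one order of absolute commitments, one equilibrium in which the first miner earns the monopoly profit. We determine the payoffs of \emph{all} subgame perfect equilibria, mixed ones included, for \emph{all} commitment orders that include the user, and for all discount factors and tax rates. Money comes in multiples of a unit $\delta$, and for a fixed number of miners the payoffs are determined up to $O(\sqrt\delta)$. A miner who commits before the user earns an explicit multiple of their marginal contribution, and the user keeps the value of the best remaining miner. In particular, in the order of the original attack, nearly full extraction occurs in every equilibrium. The proof uses a cartel that shares its profit through a lottery encoded in the prices, with no transfers between miners and no randomness beacon. The user's own ability to commit is essential: without it, the competitive outcome always remains an equilibrium.
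\keywords{miner extractable value \and commitments \and Shapley value}
\end{abstract}

\section{Introduction}
A trade on a decentralized exchange takes effect only when a miner places it in a block. The miner can use this position to take part of the value of the trade, which is known as \emph{miner extractable value} (MEV) \cite{flash}. Competition limits the damage, since a user who finds one miner too expensive can wait for the next. Smart contracts can upset this competition. They allow \emph{absolute commitments}, that is, binding strategies that depend on the commitments of other agents \cite{HS,LSaamas}.

Landis and Schwartzbach \cite{LS} study this in their \emph{popsicle game}, where $n\ge2$ vendors (the miners) compete for a buyer (the user) with discount factor $d$, and a fraction $\alpha<1$ of the price is lost to friction. Their main theorem says that for $d<1$ the game is not Stackelberg resilient, meaning that commitments create a new equilibrium payoff. To prove it, they let the vendors commit in the order $1,\dots,n$, followed by the buyer, and describe an equilibrium where vendor 1 takes the whole surplus.

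In that equilibrium every other agent receives zero and loses nothing by refusing to take part. The theorem therefore leaves open whether the attacker can count on success. It also does not say what happens when somebody else is the first to deploy a contract. This leads to our question.
\begin{quote}
\em For a given order of commitments, how much value must be extracted in equilibrium, and who receives it?
\end{quote}

We answer it for every list of committing agents that includes the buyer, every $d\in[0,1]$ and every $\alpha\in[0,1)$ (\cref{thm:main}). Money comes in multiples of a unit $\delta$, and equilibria are subgame perfect and may be mixed. As $\delta\to0$, the payoffs of all equilibria converge to a single vector. To describe it, call $w_i=d^{i-1}$ the \emph{weight} of vendor $i$. The buyer receives the largest weight among the vendors who do not commit before the buyer, or zero if there are none. Starting from this number, go through the other vendors in their order of commitment and keep a running maximum of the weights. Vendor $i$ receives the amount by which they raise the maximum, multiplied by $\max\{1,(2-\alpha)/(1+w_i)\}$. This strengthens the theorem of \cite{LS} in several ways.
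\begin{itemize}
\item In the order of \cite{LS}, vendor 1 earns at least $1-3(n+1)\sqrt\delta$ in \emph{every} equilibrium (\cref{cor:monopoly}).
\item For small $\delta$, resilience fails for all $d\in[0,1]$, including perfect competition at $d=1$. If $d<1$ and $\alpha>0$, then for small $\delta$ it is violated by \emph{every} equilibrium of \emph{every} order that includes the buyer (\cref{cor:resilience}).
\item In the limit, total extraction is greatest when the vendors commit in reverse order and the buyer commits last. It can exceed the monopoly profit of $1$, and its supremum over $n$ and $d$ is $\alpha+(2-\alpha)\ln(2-\alpha)$ (\cref{cor:optimal}).
\item If all agents commit in a uniformly random order, the expected limit payoffs are the Shapley value of the market, up to the multipliers above (\cref{cor:shapley}).
\end{itemize}
The assumption on the buyer cannot be dropped. If only vendors commit, the competitive outcome is always an equilibrium (\cref{prop:nobuyer}).

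Our results concern discrete money, whereas \cite{LS} writes prices as real numbers. Some restriction is needed, because with real payments and arbitrary commitments no subgame perfect equilibrium exists (\cref{rem:continuum}). Our error bound is linear in $n$ for the order of \cite{LS}, but exponential in $n$ for the worst orders, and we do not claim that it is tight. We also make no claim that the contracts can be deployed on existing blockchains.

\subsection{Related Work}
The model of nested commitments is due to Hall-Andersen and Schwartzbach \cite{HS}, and Stackelberg resilience is studied in \cite{LSaamas}. The closest work is \cite{LS}, and our contract adapts its threats: a defiant vendor is met with price zero and a defiant buyer with price one. That paper ends with the informal suggestion that the attacker could reward compliance with a discount and with small bribes, possibly assigned by a randomness beacon. Neither payments between vendors nor a beacon are part of the game, and we use neither. The device of a chain of contracts, each of which checks all later ones, comes from the attack on auctions in \cite{LSecai}. There, compliant bidders enter a lottery supplied by the tie-breaking rule of the auction. Cartels that replace transfers by random allocation already appear in McAfee and McMillan \cite{MM}.

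Conditional commitments go back at least to Howard \cite{Howard}, and Harrenstein, Brandt and Fischer \cite{HBF} study them under a fixed order of the players. When they are made simultaneously, the typical result is a folk theorem, with a large set of equilibrium payoffs \cite{Ten,KKLS,GH}. Our lottery is a version of the jointly controlled lottery of Aumann, Maschler and Stearns \cite{AMS}, which Kalai et al.\ \cite{KKLS} use in commitment games. In our setting the messages are prices, so they affect the payoffs, and we must control all equilibria of the lottery.

There are mechanisms designed to have the Shapley value \cite{Shapley} or marginal contributions as their equilibrium payoffs, such as those of P\'erez-Castrillo and Wettstein \cite{PW} and Funaki et al.\ \cite{FKNR}. Here such payoffs arise from unrestricted commitments in a given pricing game. We compute the Shapley value by the method that Littlechild and Owen \cite{LO} use for airport games.

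\section{The Scenario: Popsicles and Discrete Money}
In the analogy of \cite{LS}, the miners of the next $n$ blocks are popsicle vendors along a boardwalk, and buying a popsicle means having a transaction included. The buyer starts at vendor 1 and dislikes walking. The price stands for the value taken by a sandwich attack, only part of which reaches the miner. A side payment reaches the miner in full. We keep these features and add only that the currency has a smallest unit, as it does on any blockchain.

\subsection{Formal Model}
Throughout, $n\geq2$, $d\in[0,1]$, $\alpha\in[0,1)$, and $1/\delta$ is a positive integer. Let
\[
X=\{0,\delta,2\delta,\dots,1\},\qquad \beta=1-\alpha,\qquad w_i=d^{i-1},
\]
where $w_1=1$ also when $d=0$. The vendors are $[n]=\{1,\dots,n\}$ and the buyer is player $0$. In the \emph{popsicle game} $G$, the vendors simultaneously choose prices $p_i\in X$. The buyer sees the price vector $p$ and chooses a vendor $i\in[n]$ and a side payment $q\in X$. The utilities are
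\[
u_0=w_i\,(1-p_i-q),\qquad u_i=\beta p_i+q,\qquad u_j=0\quad\text{for } j\in[n]\setminus\{i\}.
\]
In particular, no vendor ever has negative utility. Players may randomize independently at their information sets, and $u$ also denotes expected utility. An \emph{equilibrium} is a subgame perfect equilibrium in such strategies.

The buyer discounts a payment to a late vendor, but the vendor does not. To compare their utilities we use the \emph{exchange rates}
\[
\gamma_0=1,\qquad \gamma_i=\max\Big\{1,\frac{1+\beta}{1+w_i}\Big\}\in[1,2]\quad\text{for } i\in[n],
\]
and the \emph{welfare} $W=\sum_{i=0}^n u_i/\gamma_i$. Note that $\gamma_i=1$ whenever $w_i\ge\beta$, and in particular when $w_i=1$.

\begin{lemma}\label{lem:welfare}
Every outcome of $G$ has $W\le1$. Hence so does every distribution over outcomes.
\end{lemma}
\begin{proof}
If vendor $i$ is chosen, then $W=w_i(1-p_i-q)+(\beta p_i+q)/\gamma_i$, which is affine in $(p_i,q)\in[0,1]^2$. Its values at the corners are $w_i$, $\beta/\gamma_i$, $1/\gamma_i$ and $(1+\beta)/\gamma_i-w_i$. Each is at most $1$. \qed
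\end{proof}

As a benchmark we need a version of \cite[Theorem 1]{LS} for discrete prices and mixed strategies. The argument is the usual one for price competition.

\begin{theorem}[Without Contracts]\label{thm:vanilla}
Every equilibrium of $G$ satisfies the following.
\begin{enumerate}
\item If $d=1$, then $u_0\ge1-2\delta$.
\item If $d<1$, then $u_0\le d+\delta$ and $W\le1-\alpha(1-d-\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d=1$. The buyer chooses a cheapest vendor and $q=0$. Take the highest price in the support of each vendor, and let $M$ be the least of these. Then $u_0\geq1-M$. Suppose that $M>2\delta$. Every vendor has positive utility, since the price $\delta$ sells with positive probability. A price above $M$ never sells, so $M$ is the highest price in every support. Some vendor is chosen with probability at most $1/2$ at the price vector $(M,\dots,M)$. Let $\lambda>0$ be the probability that all the other vendors ask $M$. This vendor earns at most $\beta\lambda M/2$ by asking $M$, and at least $\beta\lambda(M-\delta)>\beta\lambda M/2$ by asking $M-\delta$. This is a contradiction.

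Let $d<1$. Whenever the buyer chooses vendor 1, they set $q=0$. So $u_1=\beta Z$, where $Z=\mathbb E[p_1\cdot\mathbf 1\{\text{vendor 1 is chosen}\}]$. The largest price in $X$ strictly below $1-d$ sells with certainty for vendor 1, and therefore $Z\ge1-d-\delta$. When vendor 1 is chosen we have $u_0=1-p_1$ and $W=1-\alpha p_1$. Otherwise both quantities are at most $1$. In expectation, $u_0\le1-Z$ and $W\le1-\alpha Z$. \qed
\end{proof}

\section{Stackelberg Attacks in Every Order}
We use the commitment model of \cite{HS,LS}. A \emph{cut} for a player keeps a nonempty subset of the moves at each of their information sets. In the game $C^i(H)$, player $i$ publicly chooses a cut of the game $H$, and then the cut game is played. An \emph{order} is a list $P=(a_1,\dots,a_\ell)$ of distinct players, not necessarily all of them, and
\[
C^P(G)=C^{a_1}(C^{a_2}(\cdots C^{a_\ell}(G)\cdots)).
\]

Unfolding the definition, the players $a_1,\dots,a_\ell$ publicly choose \emph{contracts} $c_1,\dots,c_\ell$, one after the other. For each tuple $(c_{k+1},\dots,c_\ell)$ of later contracts, $c_k$ restricts the moves of $a_k$ in the corresponding copy of $G$. A vendor keeps a nonempty set of prices. The buyer keeps a nonempty set of pairs $(i,q)$ at each price vector that occurs in the copy. The contracts available to $a_k$ do not depend on $c_1,\dots,c_{k-1}$. Once all contracts are chosen, the restricted copy of $G$ is played as a subgame. We say that the buyer \emph{commits to the rule} $\psi\colon X^n\to[n]\times X$ if, in every copy, they keep only the move $\psi(p)$ at the price vector $p$.

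The game $C^P(G)$ is finite. It has an equilibrium by backward induction, using the existence of mixed Nash equilibria in finite games \cite{Nash} at each pricing stage.

\begin{remark}\label{rem:continuum}
The model of \cite{HS} is defined for finite trees, and this matters. If we took $X=[0,1]$, a buyer with a commitment move could keep exactly the moves $(1,q)$ with $q>0$. In the resulting subgames the buyer has no best response, so $C^P(G)$ would have no subgame perfect equilibrium.
\end{remark}

\begin{definition}[Stackelberg Resilience, \cite{LSaamas,LS}]
The game $G$ is \emph{Stackelberg resilient} if, for each order $P$ of all the players, each equilibrium utility vector of $C^P(G)$ is also an equilibrium utility vector of $G$.
\end{definition}

Now let $P$ include the buyer, say $a_{s+1}=0$. We call $a_1,\dots,a_s$ the \emph{senior} vendors. The others, who commit after the buyer or not at all, are \emph{junior}.

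\begin{definition}[Shares]
Let $m_0$ be the largest weight of a junior vendor, or $0$ if there is none. For $1\le k\le s$, let $m_k=\max\{m_{k-1},w_{a_k}\}$. The \emph{shares} of the players are
\[
\varphi_0=m_0,\qquad \varphi_{a_k}=m_k-m_{k-1}\quad(1\le k\le s),\qquad \varphi_j=0\quad(j\text{ junior}).
\]
\end{definition}
The shares sum to $m_s=w_1=1$. Our main result says that they determine the payoffs of all equilibria.

\begin{theorem}[Main Result]\label{thm:main}
Let $n\ge2$, $d\in[0,1]$ and $\alpha\in[0,1)$, and let $P$ be any order that includes the buyer. Let $r$ be the number of vendors with a positive share, and put
\[
\varepsilon=\delta+3(n+1)\min\{2^{n-1},n^{r-1}\}\sqrt\delta .
\]
Then every equilibrium of $C^P(G)$ satisfies $W\ge1-\varepsilon$ and
\[
\left|\frac{u_i}{\gamma_i}-\varphi_i\right|\le\varepsilon\qquad\text{for all } i\in\{0,1,\dots,n\}.
\]
In particular, as $\delta\to0$, the nonempty set of equilibrium utility vectors converges to the single point $(\gamma_i\varphi_i)_{i=0}^n$.
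\end{theorem}

We will show that each player can secure nearly their share. By \cref{lem:welfare}, nobody can then receive much more. A senior vendor secures their share by inviting all later senior vendors and the buyer into a cartel, on terms that each of them strictly prefers to accept. Write
\[
\eta=\sqrt\delta,\qquad \kappa=3(n+1)\eta .
\]

\subsection{Sharing the Profit}
Only the vendor who makes the sale is paid, so a cartel has to share the sale at random. Contracts cannot randomize, but the buyer's rule can read a random number from the low-order digits of the prices. The next lemma shows that this can divide almost all of the welfare in any desired way, whichever equilibrium the vendors play.

\begin{lemma}[Price Lottery]\label{lem:lottery}
Let $V\subseteq[n]$ contain a vendor $f$ with $w_f=1$. Let $y_i\geq0$, for $i\in V\cup\{0\}$, be numbers with sum at most $1-\kappa$. There are nonempty sets $A_i\subseteq X$, for $i\in V$, and a rule $\psi$ with the following property. Restrict each $i\in V$ to $A_i$, the buyer to $\psi$, and the other vendors arbitrarily. Then every Nash equilibrium of the restricted game has $u_i/\gamma_i>y_i$ for all $i\in V\cup\{0\}$.
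\end{lemma}
\begin{proof}
The hypothesis gives $\kappa\le1$, so $\eta<1$. Let $R=\lceil1/\eta\rceil$. Then $1/R\le\eta$ and $(R-1)\delta\le\eta$.

\emph{The odds.} For $i\in V$, let $\theta_i=1$ if $\gamma_i>1$ and $\theta_i=0$ otherwise. Thus $\gamma_i=(1+\theta_i\beta)/(1+\theta_iw_i)$ and $\theta_f=0$. For $i\in V\setminus\{f\}$, let $\rho_i=1+\theta_i\beta$, and let $x_i$ be the least multiple of $1/R$ such that
\[
\hat y_i:=x_i(1+\theta_iw_i)>y_i+\eta .
\]
Then $\hat y_i\le y_i+3\eta$. Put $\hat y_f=y_f+2\eta$. It follows that
\begin{equation}\label{eq:budget}
\sum_{i\in V}\hat y_i\le\sum_{i\in V}y_i+(3n-1)\eta\le1-y_0-4\eta .
\end{equation}
Let $x_f=1-\sum_{i\in V\setminus\{f\}}x_i$ and $\rho_f=\hat y_f/x_f$. Since $x_i\le\hat y_i$ for $i\neq f$, \eqref{eq:budget} gives $\hat y_f\le x_f\le1$, and so $\eta\le\rho_f\le1$. Thus $x$ is a probability vector on $V$ whose entries are multiples of $1/R$, and $x_i\rho_i/\gamma_i=\hat y_i$ for all $i\in V$.

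\emph{The restrictions.} Partition $\mathbb Z/R\mathbb Z$ into blocks $B_i$ of size $Rx_i$, for $i\in V$. The set $A_i$ consists of the $R$ distinct prices
\[
p_i=|\theta_i-z_i\delta|,\qquad z_i\in\{0,\dots,R-1\}.
\]
The rule $\psi$ reads off the numbers $z_j$ for $j\in V$ and buys from the vendor $i$ whose block contains $\sum_{j\in V}z_j \bmod R$. If $i\ne f$, it pays $q=1$. If $i=f$, it pays $q=\delta\lfloor(\rho_f-\beta p_f)/\delta\rfloor$, which lies in $X$ because $p_f\le\eta\le\rho_f\le1$. If $p_j\notin A_j$ for some $j\in V$, the rule is arbitrary. In the restricted game, vendors outside $V$ have no effect on the utilities.

\emph{The vendors.} Let $L_i$ and $H_i$ be the least and the greatest revenue that $i\in V$ obtains from a sale, over the prices in $A_i$. These revenues lie in $[1,1+\eta]$ if $i\ne f$ and $\theta_i=0$, in $[\rho_i-\eta,\rho_i]$ if $\theta_i=1$, and in $[\rho_f-\delta,\rho_f]$ if $i=f$. Since $\rho_i\geq1$ for $i\ne f$ and $\delta\le\eta\rho_f$, in all three cases
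\[
L_i\ge(1-\eta)\rho_i>0\qquad\text{and}\qquad L_i\ge(1-\eta)H_i .
\]
Fix a Nash equilibrium. If vendor $i$ chooses $z_i$ uniformly, the sum is uniform modulo $R$ whatever the others do, and $i$ sells with probability $x_i$. Hence $u_i\ge x_iL_i$, and
\[
u_i/\gamma_i\ge(1-\eta)\hat y_i\ge\hat y_i-\eta>y_i .
\]

\emph{The buyer.} Let $\pi_i$ be the probability that $i$ sells in the equilibrium. From $\pi_iH_i\ge u_i\ge x_iL_i$ we get $\pi_i\ge(1-\eta)x_i$. Both $\pi$ and $x$ are probability vectors on $V$, so $\sum_{i\in V}|\pi_i-x_i|\le2\eta$. Put $b_f=1-\rho_f$, and $b_i=-\theta_iw_i$ for $i\ne f$. Then $|b_i|\le1$, and a purchase from $i$ gives the buyer at least $b_i-\eta$. Therefore
\[
u_0\ge\sum_{i\in V}\pi_ib_i-\eta\ge\sum_{i\in V}x_ib_i-3\eta=1-\sum_{i\in V}\hat y_i-3\eta>y_0,
\]
where the last step is \eqref{eq:budget}. \qed
\end{proof}

\subsection{Enforcing the Cartel}
Fix an equilibrium of $C^P(G)$. A \emph{history} of length $k$ is a tuple $h=(c_1,\dots,c_k)$ of contracts, on or off the equilibrium path. Let $U_i(h)$ be the expected utility of player $i$ in the subgame after $h$, divided by $\gamma_i$. We use three facts.
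\begin{enumerate}
\item[(a)] $\sum_{i=0}^nU_i(h)\le1$, by \cref{lem:welfare}.
\item[(b)] If $h$ has length $k-1$, then $U_{a_k}(h)=\max_cU_{a_k}(h,c)$, and $a_k$ puts positive probability only on contracts that attain the maximum.
\item[(c)] The vector $U(h)$ is an average of the vectors $U(h')$ over the extensions $h'$ of $h$ of any fixed length. So a lower bound that holds for all these extensions also holds for $h$.
\end{enumerate}

\begin{lemma}[The Buyer's Guarantee]\label{lem:buyer}
Every history $h$ of length $s$ has $U_0(h)\ge m_0-\delta$.
\end{lemma}
\begin{proof}
If there is no junior vendor, committing to any rule with $q=0$ gives the buyer at least $0=m_0$. Otherwise, let $j$ be a junior vendor with $w_j=m_0$. Suppose the buyer commits to buy from $j$ with $q=\delta$ if $p_j=0$, and to buy from some other vendor if $p_j\neq0$. In the subgame that follows, $j$ earns $\delta\Pr[p_j=0]$. Vendor $j$ has not yet committed and can ensure that $p_j=0$. In equilibrium this therefore happens with probability one, and the buyer receives $w_j(1-\delta)\ge m_0-\delta$. Now apply (b). \qed
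\end{proof}

For the senior vendors, define errors $e_k$ and their tail sums $E_k=e_k+\dots+e_s$ backwards from $E_{s+1}=0$ by
\begin{equation}\label{eq:errors}
e_k=\begin{cases}0&\text{if }\varphi_{a_k}=0,\\[2pt] \kappa+\sum_{j=k+1}^sE_{j+1}&\text{if }\varphi_{a_k}>0.\end{cases}
\end{equation}

\begin{lemma}[The Vendors' Guarantee]\label{lem:vendor}
For $1\le k\le s$, every history $h$ of length $k-1$ has $U_{a_k}(h)\ge\varphi_{a_k}-e_k$.
\end{lemma}
\begin{proof}
We use downward induction on $k$, so assume the claim for all larger indices. Since vendors never have negative utility, we may assume $\varphi_{a_k}>e_k$. In particular $w_{a_k}>m_{k-1}$, and so
\begin{equation}\label{eq:record}
\max\{w_{a_k},\dots,w_{a_j}\}=m_j\qquad\text{for } k\le j\le s .
\end{equation}
The cartel is $V=\{a_k,\dots,a_s\}$. By \eqref{eq:record} it contains a vendor of weight $m_s=1$. Set
\[
y_0=m_{k-1},\qquad y_{a_k}=\varphi_{a_k}-e_k,\qquad y_{a_j}=\varphi_{a_j}+E_{j+1}\quad(k<j\le s).
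\]
These numbers are nonnegative, and by \eqref{eq:errors} their sum is $1-\kappa$. Take the sets $A_i$ and the rule $\psi$ from \cref{lem:lottery}. Let $c^*_{s+1}$ be the buyer's commitment to $\psi$. For $j=s,s-1,\dots,k$ in turn, let $c_j^*$ be the following contract for vendor $a_j$.
\begin{quote}
\textbf{if} $c_t\ne c_t^*$ for some $t$ with $j<t\le s$ \textbf{then}\\
\hspace*{2em}keep only the price $0$\\
\textbf{else if} $c_{s+1}\ne c^*_{s+1}$ \textbf{then}\\
\hspace*{2em}keep only the price $1$\\
\textbf{else}\\
\hspace*{2em}keep the prices in $A_{a_j}$\\
\textbf{end}
\end{quote}
This refers only to later contracts, so it is a valid cut. Write $h_j=(h,c_k^*,\dots,c_j^*)$ for $k\le j\le s+1$. We show, by downward induction on $j$, that
\begin{equation}\label{eq:comply}
U_i(h_j)>y_i\qquad\text{for all } i\in V\cup\{0\}.
\end{equation}
After $h_{s+1}$, whatever contracts the junior vendors choose, each $i\in V$ is restricted to $A_i$ and the buyer to $\psi$. So \eqref{eq:comply} holds for $j=s+1$ by \cref{lem:lottery} and (c).

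Suppose it holds for some $j>k$. We claim that every contract $c\ne c_j^*$ for player $a_j$ has $U_{a_j}(h_{j-1},c)\le y_{a_j}$. There are two cases.
\begin{enumerate}
\item Let $j=s+1$, so that $a_j$ is the buyer. After $(h_s,c)$, every member of $V$ is restricted to the price $1$, and buying from a member gives at most $0$. Every other vendor is junior or one of $a_1,\dots,a_{k-1}$, and has weight at most $m_{k-1}$. So the buyer receives at most $m_{k-1}=y_0$.

\item Let $j\le s$, and put $h'=(h_{j-1},c)$. Whatever contracts follow $h'$, the vendors $a_k,\dots,a_{j-1}$ are restricted to the price $0$. By \eqref{eq:record}, one of them has weight $m_{j-1}$. The buyer has yet to commit, and can commit to buy from that vendor with $q=0$. By (b) and (c), $U_0(h')\ge m_{j-1}$. By the outer induction hypothesis and (c), $U_{a_t}(h')\ge\varphi_{a_t}-e_t$ for $j<t\le s$, and these bounds sum to $1-m_j-E_{j+1}$. All other vendors have nonnegative utility. Hence (a) gives
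\[
U_{a_j}(h')\le1-m_{j-1}-(1-m_j-E_{j+1})=\varphi_{a_j}+E_{j+1}=y_{a_j}.
\]
\end{enumerate}
This proves the claim. Since $U_{a_j}(h_j)>y_{a_j}$, fact (b) shows that $a_j$ chooses $c_j^*$ with probability one after $h_{j-1}$. Thus $U(h_{j-1})=U(h_j)$, and \eqref{eq:comply} holds for $j-1$.

Finally, (b) and the case $j=k$ of \eqref{eq:comply} give $U_{a_k}(h)\ge U_{a_k}(h_k)>\varphi_{a_k}-e_k$. \qed
\end{proof}

\begin{proof}[of \cref{thm:main}]
We first bound $E_1$. If $\varphi_{a_k}=0$, then $E_k=E_{k+1}$. If $\varphi_{a_k}>0$, then \eqref{eq:errors} gives
\[
E_k=\kappa+\sum_{j=k+1}^sE_j\le\kappa+(n-1)E_{k+1}.
\]
The equality yields $E_k\le2^{s-k}\kappa$ by downward induction. The last index with a positive share has $E_k=\kappa$, and by the inequality each earlier such index multiplies the tail sum by at most $n$. So $E_1\le n^{r-1}\kappa$, which also holds when $r=0$ since then $E_1=0$. Altogether, $\delta+E_1\le\varepsilon$.

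By \cref{lem:buyer,lem:vendor} and (c), the equilibrium utilities satisfy
\[
u_0\ge\varphi_0-\delta,\qquad u_{a_k}/\gamma_{a_k}\ge\varphi_{a_k}-e_k\quad(1\le k\le s),
\]
and $u_j/\gamma_j\ge0=\varphi_j$ for junior $j$. The shares sum to $1$ and the errors sum to at most $\varepsilon$. So $W\ge1-\varepsilon$, and $u_i/\gamma_i\ge\varphi_i-\varepsilon$ for each $i$. By \cref{lem:welfare}, also
\[
\frac{u_i}{\gamma_i}\le1-\sum_{j\ne i}\frac{u_j}{\gamma_j}\le1-(1-\varphi_i)+\varepsilon=\varphi_i+\varepsilon,
\]
as required. \qed
\end{proof}

\subsection{Consequences}
We begin with the order used in \cite{LS}, where the attacker turns out not to need any favorable tie-breaking.

\begin{corollary}[Monopoly in Every Equilibrium]\label{cor:monopoly}
Suppose that all players commit, with vendor 1 first and the buyer last. For every $d\in[0,1]$, every equilibrium has $u_1\ge1-3(n+1)\sqrt\delta$.
\end{corollary}
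\begin{proof}
Here $\varphi_1=1$ and all other shares are zero, so $e_1=\kappa$. Apply \cref{lem:vendor} with $k=1$. \qed
\end{proof}

\begin{corollary}[Failure of Resilience]\label{cor:resilience}
Fix $n\geq2$, $d\in[0,1]$ and $\alpha\in[0,1)$. The following hold for all sufficiently small $\delta$.
\begin{enumerate}
\item The popsicle game is not Stackelberg resilient.
\item If $d<1$ and $\alpha>0$, then for every order $P$ that includes the buyer, the games $C^P(G)$ and $G$ have no equilibrium utility vector in common.
\end{enumerate}
\end{corollary}
\begin{proof}
We compare with \cref{thm:vanilla}. If $d<1$, let the buyer commit first. Then $u_0\ge1-\delta$ by \cref{lem:buyer}, while $u_0\le d+\delta$ in $G$. If $d=1$, the order of \cref{cor:monopoly} gives $u_1\ge1-\kappa$, while $u_1\le1-u_0\le2\delta$ in $G$. For the second part, every equilibrium of $C^P(G)$ has $W\ge1-\varepsilon$, and every equilibrium of $G$ has $W\le1-\alpha(1-d-\delta)$. In each case the two bounds are incompatible for small $\delta$. \qed
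\end{proof}

To compare different orders, we describe the shares in another way. For $x\in(0,1]$, let $N_x=\{i\in[n]:w_i\ge x\}$. With the convention $w_{n+1}=0$, we have $N_x=[j]$ for $x\in(w_{j+1},w_j]$. Let the \emph{owner} of $x$ be the buyer if $N_x$ contains a junior vendor, and otherwise the first member of $N_x$ to commit. The buyer owns $(0,m_0]$ and the senior vendor $a_k$ owns $(m_{k-1},m_k]$. So the share of each player is the length of the set that they own.

\begin{corollary}[Optimal Extraction]\label{cor:optimal}
Among the orders that include the buyer, the limit as $\delta\to0$ of the vendors' total utility is maximized by $(n,n-1,\dots,1,0)$, where it equals
\[
T=\sum_{i=1}^n\gamma_i\,(w_i-w_{i+1}).
\]
We have $T>1$ if $0<d^{n-1}<1-\alpha$. The supremum of $T$ over $n$ and $d$ is $\alpha+(2-\alpha)\ln(2-\alpha)$.
\end{corollary}
\begin{proof}
Let $g(x)=\max\{1,(2-\alpha)/(1+x)\}$. This function is nonincreasing, and $\gamma_i=g(w_i)$. By \cref{thm:main}, the limit is the integral over $x\in(m_0,1]$ of the exchange rate of the owner of $x$. In the stated order, $m_0=0$ and each $x$ is owned by the largest member of $N_x$, whose exchange rate is the highest in $N_x$. This proves optimality and the formula for $T$.

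The formula expresses $T$ as an average of the numbers $\gamma_i\ge1$. If $0<w_n<\beta$, then $\gamma_n>1$ has a positive coefficient, so $T>1$. Finally, $T$ is a lower Riemann sum for $\int_0^1g(x)\,dx=\alpha+(2-\alpha)\ln(2-\alpha)$. Its mesh is $\max\{1-d,d^{n-1}\}$, which can be made arbitrarily small. \qed
\end{proof}

For $\alpha=0$ the supremum is $2\ln2\approx1.39$. The excess over $1$ comes from two features of the model of \cite{LS}: only the buyer discounts payments, and the price and the side payment together may exceed $1$. The buyer can then be made to overpay a late vendor in some draws of the lottery, in exchange for a bargain at vendor 1 in others. \Cref{tab:example} gives an example.

\begin{table}
\centering
\caption{Limit utilities for $n=3$ and $d=\alpha=1/2$, where $\gamma_1=\gamma_2=1$ and $\gamma_3=6/5$.}
\label{tab:example}
\setlength{\tabcolsep}{10pt}
\begin{tabular}{ccccc}
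\hline
Order & $u_0$ & $u_1$ & $u_2$ & $u_3$\\
\hline
$(1,2,3,0)$ & $0$ & $1$ & $0$ & $0$\\
$(2,1,3,0)$ & $0$ & $1/2$ & $1/2$ & $0$\\
$(3,2,1,0)$ & $0$ & $1/2$ & $1/4$ & $3/10$\\
$(1,2,0,3)$ & $1/4$ & $3/4$ & $0$ & $0$\\
$(2,3,0,1)$ & $1$ & $0$ & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

The order of deployment may also be a matter of chance. Define a cooperative game on $\{0,\dots,n\}$ by letting $v(S)$ be the largest weight of a vendor in $S$ if $S$ contains the buyer and a vendor, and $v(S)=0$ otherwise. The \emph{Shapley value} \cite{Shapley} of a player is the expected increase in $v$ caused by their arrival, when the players arrive in a uniformly random order.

\begin{corollary}[Random Order]\label{cor:shapley}
Let $P$ be a uniformly random order of all players, announced before play. For any choice of an equilibrium for each order, $\mathbb E[u_i]/\gamma_i$ converges as $\delta\to0$ to the Shapley value of $i$ in $v$. This value is
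\[
\sum_{j=1}^n\frac{j\,(w_j-w_{j+1})}{j+1}\quad\text{for the buyer},\qquad
\sum_{j=i}^n\frac{w_j-w_{j+1}}{j(j+1)}\quad\text{for vendor } i.
\]
\end{corollary}
\begin{proof}
By \cref{thm:main} the limit is $\mathbb E[\varphi_i]$. The shares are the increases in $v$ when the junior vendors arrive first, then the buyer, and then $a_1,\dots,a_s$. Exchanging the blocks before and after the buyer is a bijection on orders, so this arrival order is also uniform. For the formulas, let $N_x=[j]$. The buyer owns $x$ unless they come last among $\{0\}\cup[j]$, which has probability $1/(j+1)$. In that event each vendor in $[j]$ is equally likely to be the owner. Now integrate over $x$. \qed
\end{proof}

The lottery that holds the cartel together is run by the buyer's contract. We finish by showing that the vendors cannot rule out the competitive outcome on their own.

\begin{proposition}[No Contract for the Buyer]\label{prop:nobuyer}
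Let $\bar p$ be the largest price in $X$ with $\bar p\le1-d$. For every order $P$ that does not include the buyer, including the empty order, $C^P(G)$ has an equilibrium with $u=(1-\bar p,\ \beta\bar p,\ 0,\dots,0)$.
\end{proposition}
\begin{proof}
We construct a pure equilibrium backwards. The buyer always sets $q=0$ and chooses the lowest index that maximizes $w_i(1-p_i)$. In a copy of $G$ with price sets $A_1,\dots,A_n$, let $i$ be the vendor chosen at the prices $(\min A_1,\dots,\min A_n)$. Every $j\ne i$ asks $\min A_j$, and $i$ asks the highest price in $A_i$ at which they are still chosen. This is a best response for $i$, and no other vendor can win the sale by raising their price. At each commitment move the vendor picks an optimal contract. If the optimal utility is zero, then all contracts are optimal, and the vendor picks the one that always keeps only the price $0$.

On the equilibrium path, a vendor who is not chosen has utility zero. Such a vendor therefore asks $0$, whether or not they have a commitment move. Vendor 1 would be chosen at the price $0$, so vendor 1 is the chosen vendor. Then $p_2=0$, which forces $p_1\le\bar p$. On the other hand, vendor 1 can ensure that they ask $\bar p$, and at this price they are chosen whatever the others ask. Hence $p_1=\bar p$. \qed
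\end{proof}

The ability to commit can thus work against the user. A buyer without it receives at least $d$ in some equilibrium, whichever vendors commit. A buyer who commits after all vendors receives at most $\varepsilon$ in every equilibrium. The same analysis points to a defense within the model. By \cref{lem:buyer}, a buyer who commits before vendor $j$ receives at least $d^{j-1}-\delta$ in every equilibrium, whatever contracts have already been deployed.

\end{document}
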